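# MONOTONE MARKOV CHAINS FOR WHICH COUPLING FROM THE PAST IS EXPONENTIALLY SLOW

Claude

*Autonomous unpublished manuscript*

**Abstract.** There are two classical ways to sample perfectly from a monotone Markov chain. The Propp–Wilson algorithm needs a random map that moves all states at once. Fill's interruptible algorithm needs only to couple two comparable states at a time, together with the time reversal of the chain. Order-preserving couplings of pairs need not come from an order-preserving random map. This fact leaves open the possibility that some other random map always coalesces about as fast as the chain mixes.

We rule out that possibility. For infinitely many $N$, a probabilistic construction gives a reversible monotone chain on $N$ states for which Fill's algorithm uses $O((\log N)^5)$ transitions in expectation, while *every* transition rule, monotone or not, needs at least $\frac12N^{1/1000}$ steps in expectation to coalesce. The rule may vary with time and may advance the chain by up to a constant times $\log N/\log\log N$ steps at once. We assume that the successive maps are independent and act on the chain's own state space.

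A second, simpler example treats arbitrary adaptive algorithms in a simulation model. A sampler that is perfect for all monotone chains on a given poset, and that can only simulate forward transitions and pairwise couplings, may need $\Omega(N)$ simulations on a chain that mixes in one step.

## 1. Overview.

In this paper we show that Fill's algorithm [7] can be exponentially faster than coupling from the past [14] on a rapidly mixing chain, however the transition rule for the latter is chosen.

Section 2 recalls the two algorithms and the two kinds of monotonicity that they use. The main theorem is stated, and its scope discussed, in Section 3. In Section 4 we construct the chain and show that Fill's algorithm handles it efficiently. In Sections 5 and 6 we prove that all its transition rules are slow. Section 7 considers what can be done with neither a transition rule nor a time reversal, and Section 8 revisits the comparison made in Section 11.2 of [7]. A reader who wants only the results can go directly to Theorems 3.1 and 7.1.

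The usual way to show that coupling from the past is slow is to show that some two copies of the chain cannot be made to meet quickly. That route is closed here, since any two copies of our chain *can* be made to meet quickly by a Markovian coupling. What fails is the possibility of serving all pairs with one map.

The idea is as follows. We start from a chain with an excellent transition rule and identify its states in pairs, by means of an involution. A rule for the quotient chain must in effect choose a representative of each pair. These choices cannot be consistent along a path from a point to its partner, so two nearby trajectories are soon given different moves. We arrange that the moves locally generate a free group, and then such a discrepancy is very unlikely to be repaired.

*Notation.* We write $[n]=\{1,\dots,n\}$, $\Pr$ for probability and $\ln$ for the natural logarithm. The norm $\|\cdot\|$ of a matrix is its Euclidean operator norm. Implied constants are absolute. We have made no attempt to optimize exponents.

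## 2. Monotonicity and perfect sampling.

2.1. *Two kinds of monotonicity.* Let $\mathscr S$ be a finite partially ordered set (poset) with least element $\hat0$ and greatest element $\hat1$. Let $\mathbf P$ be an ergodic transition matrix on $\mathscr S$ with stationary distribution $\pi$. An *upward kernel* is a transition matrix $\mathbf K$ such that $\mathbf K(x',y')>0$ only if $x'\le y'$.

DEFINITION 2.1. The matrix $\mathbf P$ is *monotone* if, whenever $x\le y$, there is an upward kernel $\mathbf K_{x,y}$ with $\mathbf P(x,\cdot)\mathbf K_{x,y}=\mathbf P(y,\cdot)$.

DEFINITION 2.2. A *transition rule* for $\mathbf P$ is a random map $f:\mathscr S\to\mathscr S$ such that $f(x)$ has law $\mathbf P(x,\cdot)$ for each $x$. The rule is *monotone* if $f$ always preserves the order.

We measure mixing by the separation time
$$\tau:=\min\{t>0:\ \mathbf P^t(x,y)\ge\tfrac12\pi(y)\text{ for all }x,y\}.$$

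2.2. *The two algorithms.* Coupling from the past takes independent transition rules $f_{-1},f_{-2},\dots$ and waits at least until the *coalescence time*
$$T^*:=\min\{T:\ f_{-1}\circ\cdots\circ f_{-T}\text{ is constant}\}.$$
The constant value has law $\pi$. For a monotone rule, Propp and Wilson [14] show that $ET^*=O(\tau\log l)$, where $l$ is the size of the largest totally ordered subset of $\mathscr S$.

About Fill's algorithm we need only the following.

THEOREM 2.3 ([7], Section 7 and Proposition 8.2). *Suppose that the time reversal of $\mathbf P$ is monotone. There is an algorithm, using transitions from $\mathbf P$ and from upward kernels for the time reversal, whose output has law $\pi$ and is independent of the number of transitions used. The expected number of transitions of each kind is at most $8\tau$.*

2.3. *Earlier comparisons.* Remark 4.5 of [7] announced that a monotone chain need not have a monotone rule. Fill and Machida [8] proved that such chains exist exactly when the cover graph of the poset has a cycle; see [5] for continuous time, and [9] and [16] for discussion in the context of sampling. These results concern the existence of an order-preserving rule and do not bound the coalescence time of other rules. Grimmett and Holmes [10] study which rules coalesce at all.

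Dobrow and Fill [6] showed that the extension [9] of Fill's algorithm can be much faster than coupling from the past for the move-to-front chain. There the gain comes from a favorable initial state. The chain has a monotone rule, so coupling from the past is still within a factor $O(\log l)$ of the mixing time. Kumar and Ramesh [12] gave a rapidly mixing chain for which all Markovian couplings are exponentially slow. Their obstruction is already present for two trajectories.

## 3. The main theorem.

THEOREM 3.1. *For every sufficiently large multiple $n$ of $64$ there are a poset $\mathscr S$ with $\hat0$ and $\hat1$, of size $N$ with $n^{19n}\le N\le n^{21n}$, and an ergodic, reversible, monotone transition matrix $\mathbf P$ on $\mathscr S$ with the following properties.*

(a) *We have $\tau\le\lceil n^5\ln(2n)\rceil$. Given a table of size polynomial in $n$, a transition from $\mathbf P$ or from one of its upward kernels can be generated with a number of operations polynomial in $n$.*

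(b) *Let $\mathbf R=\sum_{j=0}^{n/16}a_j\mathbf P^j$ be any convex combination. Let $f_1,f_2,\dots$ be independent transition rules for $\mathbf R$, not necessarily identically distributed. If $\xi$ and $\eta$ have law $\pi$ and are independent of each other and of the rules, then for every $T\ge1$,*
$$\Pr\big(f_T\circ\cdots\circ f_1(\xi)=f_T\circ\cdots\circ f_1(\eta)\big)\le TN^{-1/1000}.\tag{3.1}$$

The basic case of (b) is $\mathbf R=\mathbf P$. The general case shows that it does not help to make the chain lazy or to couple several steps at once.

COROLLARY 3.2. *For these chains, Fill's algorithm uses $O((\log N)^5)$ transitions in expectation, whereas $ET^*\ge\frac12N^{1/1000}$ for every choice of rules as in* (b).

PROOF. The first assertion follows from (a) and Theorem 2.3. A constant map merges $\xi$ and $\eta$. Hence (3.1), applied to the maps in reverse order, gives $\Pr(T^*\le T)\le TN^{-1/1000}$. Now sum $\Pr(T^*>T)$ over $T\ge0$. □

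REMARK 3.3. Three comments on the scope of the theorem are in order.

1. Only the exponent of $N$ can be improved. For any chain, consider the rule that moves different states independently. Two trajectories meet within $\tau$ steps with probability at least $\frac14\sum_y\pi(y)^2\ge1/(4N)$. Therefore $ET^*=O(N\tau\log N)$ for that rule.

2. Some limit on the number of steps coupled at once is necessary. The matrix $\mathbf P^\tau$ always has a rule that is constant with probability $\frac12$.

3. The theorem concerns rules for the chain $\mathbf P$. It does not cover a change of chain, or maps made dependent by an auxiliary process. Indeed, our chain is a quotient of one that has a monotone rule, and a user who knows the construction can sample from $\pi$ directly. Section 7 allows arbitrary adaptive methods, for a different example and in a model where the chain is known only through simulation.

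## 4. The chain.

4.1. *Construction.* Set
$$q:=n^{20},\qquad D:=n^4,\qquad p:=n^{-4}.$$
Let $A:=[q]\cup\{\bot,\top\}$. The symbols in $[q]$ are called *ordinary*. They are pairwise incomparable, and each lies above $\bot$ and below $\top$. Give $\mathscr X:=A^n$ the product order and the Hamming distance $d$.

Let $G$ be the group of maps $g:\mathscr X\to\mathscr X$ of the form
$$(gx)_{\varphi(i)}=h_i(x_i),\qquad i\in[n],\tag{4.1}$$
where $\varphi$ permutes $[n]$ and each $h_i$ is a permutation of $A$ fixing $\bot$ and $\top$. These maps preserve both order and distance. Fix an involution $a\mapsto\bar a$ of $A$ whose only fixed points are $\bot$ and $\top$, and let $\sigma\in G$ apply it in every coordinate.

In Section 4.3 we shall choose $g_1,\dots,g_m\in G$, where $m=D/4$. The *letters* are the $D$ formal symbols $g_j^{\pm1}$ and $\bar g_j^{\pm1}$, where $\bar g_j$ acts on $\mathscr X$ as $\sigma g_j\sigma$. The *refresh* $(i,a)\in[n]\times A$ is the map that overwrites coordinate $i$ with $a$. A *move* is a letter or a refresh. A *random move* is a uniform refresh with probability $p$ and a uniform letter otherwise.

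Let $\mathbf Q$ be the transition matrix on $\mathscr X$ that applies a random move. It is symmetric, and the refreshes make it ergodic.

Each move $u$ has a conjugate move $\bar u$, acting as $\sigma u\sigma$. Conjugation exchanges $g_j^{\pm1}$ with $\bar g_j^{\pm1}$, and $(i,a)$ with $(i,\bar a)$. It preserves the law of a random move and fixes no letter.

Write $[x]:=\{x,\sigma x\}$ and let $\mathscr S:=\{[x]:x\in\mathscr X\}$. Declare that $[x]\le[y]$ if $x\le y$ or $x\le\sigma y$. This is a partial order. For antisymmetry, note that the number of $\top$'s minus the number of $\bot$'s is strictly increasing on $\mathscr X$ and invariant under $\sigma$. The classes of $\bot^n$ and $\top^n$ are $\hat0$ and $\hat1$, and $N=((q+2)^n+2^n)/2$ lies in the stated range.

Our chain is
$$\mathbf P([x],[y]):=\Pr([ux]=[y]),\qquad u\text{ a random move}.$$
Invariance under conjugation shows that this does not depend on the representative $x$. Thus $\mathbf P$ is a lumping of $\mathbf Q$. It is ergodic and reversible, and $\pi$ is the image of the uniform distribution on $\mathscr X$.

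4.2. *Performance of Fill's algorithm.* This subsection holds for any choice of the $g_j$.

PROOF OF MONOTONICITY AND OF THEOREM 3.1(a). Given comparable classes, pick representatives $x\le y$. Every move preserves the order, so $[ux]\le[uy]$. We obtain an upward kernel as follows: given a possible successor $z$ of $[x]$, draw a random move $u$ conditioned on $[ux]=z$, and return $[uy]$. There are only $D+n(q+2)$ moves, so this takes polynomially many operations once the $g_j$ are tabulated.

Next run $\mathbf Q$ for $t$ steps, following each of the $n$ entries as the letters carry it from one coordinate to another. At each step a given entry is refreshed with probability $p/n=n^{-5}$. Condition on everything except the symbols written by the refreshes. If every entry has been refreshed, then the final symbols are images under fixed bijections of independent uniform symbols, and so the final state is uniform. Hence
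$$\mathbf Q^t(x,y)\ge\big(1-ne^{-t/n^5}\big)/|\mathscr X|.$$
Summing over a class gives the bound on $\tau$. □

REMARK 4.1. Give $\mathscr S$ the metric $\min\{d(x,y),d(x,\sigma y)\}$. Applying one random move to a closest pair of representatives contracts this metric in expectation by the factor $1-n^{-5}$. So $\mathbf P$ satisfies the hypothesis of path coupling [4], and any two copies can be made to meet in expected time $O(n^5\log n)$ by a Markovian coupling.

4.3. *Choice of the letters.* Let $F$ be the free group on the $2m$ symbols $g_j,\bar g_j$. Let $\Gamma$ be its semidirect product with $\{1,\sigma\}$, where $\sigma s\sigma=\bar s$ for each letter $s$. Each $\gamma\in\Gamma$ can be written uniquely as $w\sigma^e$, with $w$ a reduced word and $e\in\{0,1\}$. Let $|\gamma|$ be the length of $w$. Then $|\gamma^{-1}|=|\gamma|$ and $|\gamma\gamma'|\le|\gamma|+|\gamma'|$, and at most $4D^r$ elements have length at most $r$. The group $\Gamma$ acts on $\mathscr X$ through $G$.

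Call $x\in\mathscr X$ *plain* if at most $n/64$ of its symbols are $\bot$ or $\top$. Call it *typical* if it is plain and
$$d(\gamma x,x)>n/2\quad\text{for all }\gamma\ne1\text{ with }|\gamma|\le3n/4.\tag{4.2}$$

Let $\mathbf M$ be the transition matrix on $\mathscr X\times\mathscr X$ that applies the same uniform letter to both components. Let $\mathbf\Pi$ be the one that applies the same uniform element of $G$ to both. Thus $\mathbf\Pi$ averages over each $G$-orbit of pairs.

LEMMA 4.2. *For large $n$ one can choose $g_1,\dots,g_m$ so that*

(i) $\|\mathbf M-\mathbf\Pi\|\le\frac12$;

(ii) *the proportion of points of $\mathscr X$ that are not typical is at most $n^{-n/4}$.*

PROOF. Choose the $g_j$ independently and uniformly from $G$. We show that each property holds with probability tending to $1$.

(i) This is a form of the Alon–Roichman theorem [1]. The matrix Hoeffding inequality ([15], Theorem 1.3) implies that independent symmetric $L\times L$ matrices $Z_j$ with mean zero and $\|Z_j\|\le1$ satisfy
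$$\Pr\big(\|Z_1+\cdots+Z_m\|\ge m/2\big)\le2Le^{-m/32}.$$
Let $\rho(g)$ be the permutation matrix of $g$ on pairs, and take $Z_j=\frac12(\rho(g_j)+\rho(g_j)^{-1})-\mathbf\Pi$. Here $L=|\mathscr X|^2$, so the bound tends to $0$. The matrix $\mathbf M-\mathbf\Pi$ is the average of $m^{-1}\sum_jZ_j$ and its conjugate by $\rho(\sigma)$. This proves (i).

(ii) We expose the random permutations along trajectories, as in Broder and Shamir [3]. Fix a plain $x$ and an element $\gamma=w\sigma^e\ne1$ of length at most $3n/4$. If $w=1$, then $d(\gamma x,x)\ge63n/64$. So assume that $w\ne1$.

By (4.1), $G$ acts on the set $[n]\times[q]$, whose elements we call *cells*. The cells *of $x$* are the pairs $(i,x_i)$ with $x_i$ ordinary. Condition on the coordinate permutations of all the $g_j$. Follow each cell of $x$ through $\sigma^e$ and then through the letters of $w$, revealing a value of $g_j$ or $g_j^{-1}$ only when it is first needed. At most $n^2$ values are revealed.

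Record the process in a multigraph whose vertices are pairs of cells $\{\lambda,\sigma\lambda\}$. It starts with one *root* for each cell of $x$. Each newly revealed relation $g_j\lambda=\lambda'$ adds an edge between the vertices of $\lambda$ and $\lambda'$. Call this edge a *collision* if both vertices were already present. A revealed value is uniform on at least $q-n^2$ cells, of which at most $2(n+n^2)$ belong to existing vertices. So each edge is a collision with conditional probability at most $3n^2/q$. With $r=\lceil n/5\rceil$, the number $C$ of collisions therefore satisfies
$$\Pr(C\ge r)\le\binom{n^2}{r}\Big(\frac{3n^2}q\Big)^r\le\big(41n^{-17}\big)^{n/5}.\tag{4.3}$$

Each cell of $x$ traces a walk of positive length from its root, and this walk never immediately retraces an edge between distinct vertices. Indeed, the edge of $g_j\lambda=\lambda'$ is crossed in one direction either by $g_j$, arriving at $\lambda'$, or by $\bar g_j$, arriving at $\sigma\lambda'$. Crossing back would require $g_j^{-1}$ or $\bar g_j^{-1}$, respectively, and $w$ is reduced. The other direction is symmetric.

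The edges that are not collisions form a forest with one tree for each root. Collisions touch at most $2C$ of these trees. A walk from the root of an untouched tree stays in that tree and does not backtrack, so it cannot end at a root. Hence $\gamma$ sends at most $2C$ cells of $x$ to cells of $x$.

If $d(\gamma x,x)\le n/2$, it follows that $2C\ge n/2-n/64$, and so $C\ge r$. The proportion of points that are not plain is at most $2^n(2/q)^{n/64}$. By (4.3), the expected proportion that are not typical is at most
$$4^nn^{-5n/16}+4n^{3n}\big(41n^{-17}\big)^{n/5}=o(n^{-n/4}).$$
Markov's inequality completes the proof. □

From now on the $g_j$ are fixed as in Lemma 4.2.

## 5. Two trajectories cannot move in parallel for long.

5.1. *Imputing the moves.* Fix $\mathbf R$ and $f_1,f_2,\dots$ as in Theorem 3.1(b). Put $k:=n/16$ and $\alpha:=1-a_0$. If $\alpha=0$, the maps are the identity and (3.1) is clear, so assume that $\alpha>0$.

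A *random string* has length $j$ with probability $a_j$ and consists of independent random moves. It acts on $\mathscr X$ by performing its moves in order, and it is conjugated move by move. If $W$ is a random string, then $[Wx]$ has law $\mathbf R([x],\cdot)$.

We lift each rule to $\mathscr X$ by imputation, in the manner of Section 7.1 of [7]. Choose a representative $x$ of each class. Given $f_t$, let $W_t(x)$ be a random string conditioned on $[W_t(x)\,x]=f_t([x])$. If $\sigma x\ne x$, let $W_t(\sigma x)$ be its conjugate. Using independent randomness for different $t$, we obtain independent families $W_1,W_2,\dots$ such that, for every $x\in\mathscr X$,
$$W_t(x)\text{ is distributed as a random string},\qquad[W_t(x)\,x]=f_t([x]),\tag{5.1}$$
$$W_t(\sigma x)=\overline{W_t(x)}\quad\text{if }\sigma x\ne x.\tag{5.2}$$
Nothing else about the rules will be used. A *trajectory* is a sequence satisfying $x_t=W_t(x_{t-1})\,x_{t-1}$.

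5.2. *Unavoidable disagreement.* The *gap* of a pair $(x,y)$ is the set of coordinates where $x_i$ and $y_i$ are ordinary and different. Call the pair *separated* if its gap has at least $n/32$ elements. This property is invariant under $G$. Say that $x$ and $y$ *agree at time $t$* if $W_t(x)$ and $W_t(y)$ are the same nonempty string and this string contains only letters.

LEMMA 5.1. *Let $O$ be a $G$-orbit of separated pairs. For each $t$,*
$$\frac1{|O|}\sum_{(x,y)\in O}\Pr(x\text{ and }y\text{ agree at time }t)\le(1-2^{-7})\alpha.$$

PROOF. The *type* of a coordinate records whether each of $x_i,y_i$ is $\bot$, $\top$ or ordinary, and whether the two are equal. The orbit $O$ consists of all pairs with prescribed numbers of coordinates of each type. Let $J\ge n/32$ be the size of the gap.

Let $O'\subseteq O$ consist of the pairs with $y_i\ne\bar x_i$ throughout the gap. Then
$$|O'|/|O|=\big(1-\tfrac1{q-1}\big)^J\ge\tfrac12.$$
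Let $G'$ be the subgroup of $G$ in which every $h_i$ commutes with $a\mapsto\bar a$. Its elements commute with $\sigma$. It acts transitively on $O'$, since such permutations $h_i$ are transitive on the pairs $(a,b)$ of ordinary symbols with $b\notin\{a,\bar a\}$.

Take $(x,y)\in O'$. Partition the ordinary coordinates of $x$ into $r\le32$ sets $I_1,\dots,I_r$, each of size at most $J$. Put $x^0=x$, and obtain $x^i$ from $x^{i-1}$ by applying $a\mapsto\bar a$ on $I_i$. Thus $x^r=\sigma x$. Choose $y^i$ so that $(x^{i-1},y^i)\in O'$ and the gap of this pair contains $I_i$. This is possible because the relevant types can be distributed arbitrarily over the ordinary coordinates of $x^{i-1}$. Then also $(x^i,y^i)\in O'$.

Let $g$ be uniform on $G'$ and independent of $W_t$, and consider the path
$$gx^0,\ gy^1,\ gx^1,\ \dots,\ gy^r,\ gx^r=\sigma gx^0.$$
Each of its $2r$ edges, with the $x$-term written first, is a uniform element of $O'$. Agreement cannot hold on all these edges. Otherwise, by (5.2), a nonempty string of letters would equal its own conjugate.

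Identify the two end positions to form a cycle of $2r$ positions. Mark a position if its string is nonempty; by (5.2), this is consistent at the ends. Let $V\le64$ be the number of marked positions. The edges on which agreement holds form a forest on the marked positions, so their number is at most $\max(V-1,0)\le\frac{63}{64}V$. By (5.1), $EV=2r\alpha$.

Hence the average probability of agreement over $O'$ is at most $\frac{63}{64}\alpha$. For each pair in $O\setminus O'$ the probability is at most $\alpha$, and the lemma follows. □

5.3. *Parallel runs.* A rule is free to favor particular pairs. The expansion in Lemma 4.2(i) prevents two trajectories from staying among the favored ones.

Say that two trajectories make a *parallel run* on $(s,t]$ if, at each of the times $s+1,\dots,t$, they receive the same string and this string contains no refresh. Empty strings are allowed. The run is *long* if at least $n^2$ of the strings are nonempty.

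LEMMA 5.2. *Let $c:=2^{-19}$. For any $s<t$, two trajectories started at time $s$ from a given separated pair make a long parallel run on $(s,t]$ with probability at most $|\mathscr X|(1-c)^{n^2}$.*

PROOF. During a parallel run the pair stays in its $G$-orbit $O$. For each time $i$, define two matrices on $O$. Let $\mathbf A_i((x,y),(x',y'))$ be the probability that $x$ and $y$ agree at time $i$ and are sent to $x'$ and $y'$. Let $\mathbf B_i$ be the diagonal matrix of probabilities that both strings are empty. Then $\|\mathbf B_i\|\le1-\alpha$. We claim that
$$\|\mathbf A_i\|\le(1-c)\alpha.\tag{5.3}$$

Put $\mathbf A:=\mathbf A_i/\alpha$. By (5.1), $\mathbf A$ is bounded entrywise by the restriction to $O$ of
$$\mathbf M':=\alpha^{-1}\sum_{j\ge1}a_j\mathbf M^j.$$
This matrix is symmetric and stochastic, and $\|\mathbf M'-\mathbf\Pi\|\le\frac12$. In particular, $\|\mathbf A\|\le1$.

Use the inner product given by the uniform distribution on $O$. Since $\mathbf A$ is nonnegative, it suffices to bound $\langle\phi,\mathbf A\psi\rangle$ for nonnegative unit vectors $\phi$ and $\psi$. Let $a$ and $b$ be their standard deviations. On the one hand,
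$$\langle\phi,\mathbf A\psi\rangle\le\langle\phi,\mathbf M'\psi\rangle\le\sqrt{(1-a^2)(1-b^2)}+\tfrac12ab\le1-\tfrac18(a+b)^2.$$
On the other hand, splitting off the means and using Lemma 5.1,
$$\langle\phi,\mathbf A\psi\rangle\le\langle1,\mathbf A1\rangle+a+b\le1-2^{-7}+a+b.$$
Use the first bound if $a+b\ge2^{-8}$ and the second otherwise. This proves (5.3).

Consequently each matrix $\mathbf B_i+(1-c)^{-1}\mathbf A_i$ has norm at most $1$. Every row sum of their product over $s<i\le t$ is therefore at most $|O|^{1/2}\le|\mathscr X|$. The row sum at the initial pair equals $E[(1-c)^{-H};\text{ parallel run on }(s,t]]$, where $H$ is the number of nonempty strings in the run. Markov's inequality gives the result. □

## 6. Proof of the lower bound.

Let $(X_t)$ and $(Y_t)$ be the trajectories from independent uniform points of $\mathscr X$. Let $\mathscr F_t$ be generated by $X_0,Y_0,W_1,\dots,W_t$. By (5.1), the left side of (3.1) equals $\Pr([X_T]=[Y_T])$.

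Given $\mathscr F_{t-1}$, each of $W_t(X_{t-1})$ and $W_t(Y_{t-1})$ is distributed as a random string, although the two may be dependent. In particular, $X_t$ and $Y_t$ are each uniform on $\mathscr X$.

We shall prove that, for large $n$,
$$\Pr([X_T]=[Y_T])\le Tn^{-n/40}.\tag{6.1}$$
This suffices because $N\le n^{21n}$. We may assume that $T\le n^{n/40}$.

6.1. *Exceptional events and offsets.* We set aside three events.

- $E_1$: some $\gamma$ with $|\gamma|<n/4$ satisfies $d(Y_0,\gamma X_0)<n/8$.
- $E_2$: some $X_t$ or $Y_t$ with $t\le T$ is not typical.
- $E_3$: for some $s<t\le T$ and $e\in\{0,1\}$, the pair $(\sigma^eX_s,Y_s)$ is separated and the trajectories from it make a long parallel run on $(s,t]$.

A union bound and Lemmas 4.2 and 5.2 give
$$\Pr(E_1\cup E_2\cup E_3)\le4n^n2^nq^{-7n/8}+2(T+1)n^{-n/4}+2T^2|\mathscr X|(1-c)^{n^2}.\tag{6.2}$$

Let $U_t\in F$ be the product of the letters in $W_t(X_{t-1})$, with the first letter on the right and refreshes omitted. Define $V_t$ similarly from $W_t(Y_{t-1})$. An *offset* is a sequence in $\Gamma$ satisfying
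$$\gamma_t=V_t\,\gamma_{t-1}\,U_t^{-1}.\tag{6.3}$$
Its value at one time determines it at all times. Its *error* is $d_t:=d(Y_t,\gamma_tX_t)$. Since letters are isometries, $|d_t-d_{t-1}|$ is at most the number of refreshes in the two strings at time $t$. Both $d_t$ and $|\gamma_t|$ change by at most $2k=n/8$ in one step.

The classes $[X_t]$ and $[Y_t]$ coincide exactly when some offset has length and error zero at time $t$. The next two lemmas control the two ways of approaching this situation. In both, $s$ is a fixed time and $\gamma_s$ is $\mathscr F_s$-measurable.

6.2. *A long offset is unlikely to vanish.*

LEMMA 6.1. *The probability that $|\gamma_s|\ge n/4$ and $|\gamma_t|=0$ for some $t>s$ is at most $2(D-1)^{-n/8}$.*

PROOF. Condition on $\mathscr F_s$ and write $\gamma_s=w\sigma^e$. By (6.3), $|\gamma_t|=0$ means that
$$V_t\cdots V_{s+1}\,w=\sigma^e\,U_t\cdots U_{s+1}\,\sigma^e.$$
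Read one letter at a time, each side is a simple random walk on the Cayley graph of $F$, which is a $D$-regular tree. One walk starts at $w$ and the other at $1$.

Fix a vertex on the geodesic from $1$ to $w$ at distance at least $n/8$ from both ends. If the two paths intersect, one of them visits this vertex. Simple random walk on the tree visits a given vertex at distance $j$ with probability $(D-1)^{-j}$. The bound follows, whatever the dependence between the walks. □

6.3. *A short offset is unlikely to lose its error.*

LEMMA 6.2. *Let $t_1$ be the first time after $s$ at which $d_t<n/16$. The probability that $E_2$ and $E_3$ both fail and that*
$$d_s\ge n/8,\qquad t_1\le T,\qquad|\gamma_{t_1}|<n/4$$
*is at most $2(3/n)^n+2\exp(n/8)\,n^{-n/32}$.*

PROOF. Call a step $t$ *active* if at least one of its two strings is nonempty. Write $\gamma_{t-1}=w\sigma^e$. Call the step *bad* if one of the following occurs:

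- either string contains a refresh;
- either string contains two consecutive, mutually inverse letters;
- $w\ne1$, and the first letter of either string cancels against the adjacent end of $w$ in (6.3).

Each string has expected length at most $\alpha k$. Given the preceding moves of its own string, each move makes the step bad with probability at most $p+1/D$. Thus
$$\Pr(t\text{ is bad}\mid\mathscr F_{t-1})\le2\alpha k(p+1/D)\le\tfrac14n^{-3}\Pr(t\text{ is active}\mid\mathscr F_{t-1}).\tag{6.4}$$

Consider an active step that is not bad. If $w\ne1$, there is no cancellation in (6.3), so the length of the offset increases. If $w=1$, the length increases unless $V_t=\sigma^eU_t\sigma^e$. In this last case we call the step *parallel*. Both strings are reduced, so a parallel step has $\gamma_t=\sigma^e$ and, off $E_2$,
$$W_t(Y_{t-1})=W_t(\sigma^eX_{t-1}),$$
by (5.2).

Now suppose that the event in the lemma occurs, and let $b$ be the number of bad steps in $(s,t_1]$. Only bad steps shorten the offset, each by at most $2k$. So at most $2kb+n/4$ steps lengthen it.

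The bad steps cut $(s,t_1]$ into at most $b+1$ intervals. Within each interval, all parallel steps precede all lengthening steps. Together with the inactive steps between them, they form a single parallel run. At the start of this run the error is at least $n/16$ and both states are plain. The gap of the pair $(\sigma^eX,Y)$ then has size at least $n/16-2n/64$, so the pair is separated. As $E_3$ fails, the run contains fewer than $n^2$ active steps. Altogether, the number of active steps in $(s,t_1]$ is at most
$$b+2kb+n/4+(b+1)n^2\le2n^2(b+1).\tag{6.5}$$

*Case 1: $b\ge n$.* By (6.5), at least $b$ of the first $4n^2b$ active steps after $s$ are bad. By (6.4), each active step is bad with probability at most $\frac14n^{-3}$, conditionally on the history through the preceding active step. The probability of this case is therefore at most
$$\sum_{b\ge n}\binom{4n^2b}{b}\Big(\frac1{4n^3}\Big)^b\le\sum_{b\ge n}(3/n)^b\le2(3/n)^n.$$

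*Case 2: $b<n$.* By (6.5), there are at most $2n^3$ active steps in $(s,t_1]$. The error falls by more than $n/16$. So one of the trajectories receives at least $n/32$ refreshes during the first $2n^3$ active steps after $s$.

Let $r_t$ be the number of refreshes received by a specified trajectory at time $t$. Then
$$E[n^{r_t}-1\mid\mathscr F_{t-1}]\le\big((1+np)^k-1\big)\alpha\le\big((1+np)^k-1\big)\Pr(t\text{ is active}\mid\mathscr F_{t-1}).$$
Hence each successive active step multiplies the expectation of $n^{\sum r_t}$ by at most $(1+np)^k\le\exp(n^{-2}/16)$. After $2n^3$ active steps this expectation is at most $\exp(n/8)$. Markov's inequality, applied to each trajectory, bounds the probability of this case by $2\exp(n/8)\,n^{-n/32}$. □

6.4. *Completion of the proof.*

PROOF OF THEOREM 3.1(b). Fix an enumeration of $\Gamma$. For each $s$, let $\gamma^{(s)}$ be the first element $\gamma$ satisfying
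$$|\gamma|\le3n/8,\qquad d(Y_s,\gamma X_s)\le n/4,\tag{6.6}$$
and put $\gamma^{(s)}=1$ if there is none. This choice is $\mathscr F_s$-measurable.

If $X_s$ is typical, then (6.6) has at most one solution. Indeed, two solutions $\gamma$ and $\gamma'$ give $|\gamma^{-1}\gamma'|\le3n/4$ and $d(\gamma^{-1}\gamma'X_s,X_s)\le n/2$, so $\gamma=\gamma'$ by (4.2).

Suppose that $[X_T]=[Y_T]$ and that none of $E_1,E_2,E_3$ occurs. Choose $\gamma_T\in\{1,\sigma\}$ with $Y_T=\gamma_TX_T$, and extend it backward by (6.3). Let $s$ be the last time before $T$ at which
$$|\gamma_s|\ge n/4\quad\text{or}\quad d_s\ge n/8.$$
Such a time exists because $E_1$ fails. Length and error change by at most $n/8$ in a step, so $\gamma_s$ satisfies (6.6). Therefore $\gamma_s=\gamma^{(s)}$.

If $|\gamma_s|\ge n/4$, the event of Lemma 6.1 occurs for the offset started from $\gamma^{(s)}$. Otherwise $d_s\ge n/8$, while $d_T=0$ and $|\gamma_t|<n/4$ for $s<t\le T$. Then the event of Lemma 6.2 occurs for that offset. Summing over $0\le s<T$, we obtain
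$$\Pr([X_T]=[Y_T])\le\Pr(E_1\cup E_2\cup E_3)+2T\Big[(D-1)^{-n/8}+(3/n)^n+\exp(n/8)\,n^{-n/32}\Big].$$
By (6.2), the right side is $o(Tn^{-n/40})$, uniformly in the rules and in $1\le T\le n^{n/40}$. This proves (6.1). □

## 7. Sampling with neither a rule nor a time reversal.

Theorem 3.1 grants complete knowledge of the chain but restricts the form of the algorithm. We now allow any algorithm and restrict its knowledge instead.

A *forward sampler* on a poset $\mathscr S$ is a randomized algorithm that knows $\mathscr S$ and may adaptively make queries of two kinds:

1. name $x$, and receive an independent draw from $\mathbf P(x,\cdot)$;
2. name $x\le y$ and $x'$, and receive an independent draw from $\mathbf K_{x,y}(x',\cdot)$.

It is *perfect* if, for every ergodic monotone $\mathbf P$ on $\mathscr S$ and every choice of upward kernels for $\mathbf P$, it halts almost surely with an output of law $\pi$. Such a sampler has everything that Fill's algorithm uses except transitions from the time reversal of the monotone chain.

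For chains with no order structure, a perfect sampler must simulate a transition from every state; see [13] and Section 4 of [7], and [2] for related impossibility results. The same idea, hiding a trap among the states not yet examined, can be made compatible with monotonicity.

For $r\ge5$, let $\mathscr L$ be the poset with five levels $\{\hat0\},L_1,L_2,L_3,\{\hat1\}$, numbered $0,\dots,4$. Each $L_i$ has $r$ elements, and $x<y$ whenever $x$ is on a lower level than $y$. Thus $N=3r+2$. Let $\pi_0$ be any strictly positive distribution with $\pi_0(L_2)\ge1-1/r$. Let $\mathbf P_0$ have all its rows equal to $\pi_0$, and take the identity for each of its upward kernels.

THEOREM 7.1. *Every perfect forward sampler on $\mathscr L$, when run on $\mathbf P_0$, makes more than $(r-2)/3$ queries with probability at least $\frac23$.*

PROOF. Put $\ell:=\lfloor(r-2)/3\rfloor$. The first $\ell$ draws from $\pi_0$ all lie in $L_2$ with probability at least $\frac23$. So it suffices to show that, almost surely, the sampler does not halt within $\ell$ queries with all answers of the first kind in $L_2$.

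Suppose otherwise. Such a run names at most $3\ell+1<r$ states, including its output. Hence there are $a\in L_1$ and $b\in L_3$ for which the following event $H$ has positive probability: the sampler halts within $\ell$ queries, all answers of the first kind lie in $L_2$, and neither $a$ nor $b$ is named in a query or output.

Let $\nu:=\pi_0(\cdot\mid L_2)$. For $x$ on level $j$, define
$$\mathbf P_1(x,\cdot):=\begin{cases}\frac{4-j}5\,\delta_a+\frac15\,\nu+\frac j5\,\delta_b,&x\notin\{a,b\},\\[2pt]\frac{5-j}5\,\delta_a+\frac j5\,\delta_b,&x\in\{a,b\}.\end{cases}$$
For $x<y$, on levels $j<j'$, couple the two rows as follows.

- If neither state is in $\{a,b\}$, put mass $\nu(z)/5$ on $(z,z)$ for each $z\in L_2$. Put masses $(4-j')/5$, $(j'-j)/5$ and $j/5$ on $(a,a)$, $(a,b)$ and $(b,b)$, respectively.
- Otherwise, use $\mathbf P_1(x,a)+\mathbf P_1(y,b)\ge1$ to arrange that always either $x$ moves to $a$ or $y$ moves to $b$.

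For $x=y$ use the diagonal coupling. All these couplings preserve the order.

For $0<\varepsilon<1$, let $\mathbf P^{(\varepsilon)}:=(1-\varepsilon)\mathbf P_1+\varepsilon\mathbf P_0$. Mix the couplings above, in the same proportions, with the diagonal coupling of $\pi_0$. Take the conditional laws as upward kernels. The chain $\mathbf P^{(\varepsilon)}$ is ergodic and monotone.

If $x,y,x'\notin\{a,b\}$, then $\mathbf K_{x,y}(x',\cdot)=\delta_{x'}$, exactly as for $\mathbf P_0$. Also $\mathbf P^{(\varepsilon)}(x,z)\ge\pi_0(z)/5$ for $x\notin\{a,b\}$ and $z\in L_2$. So the probability of $H$ under $\mathbf P^{(\varepsilon)}$ is at least $5^{-\ell}$ times its probability under $\mathbf P_0$. This is a positive bound that does not depend on $\varepsilon$.

On the other hand, the stationary mass $u$ of $\mathscr L\setminus\{a,b\}$ under $\mathbf P^{(\varepsilon)}$ satisfies $u\le u/5+\varepsilon$. Since the sampler is perfect, $H$ has probability at most $5\varepsilon/4$. For small $\varepsilon$ this is a contradiction. □

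## 8. Comparison of algorithms.

We close by summarizing what the two theorems add to the comparison in Section 11.2 of [7].

*Applicability.* The weaker monotonicity requirement of Fill's algorithm is a real advantage. There are reversible monotone chains, rapidly mixing and simulable in polynomial time, that have no rapidly coalescing transition rule at all.

*Performance.* With a monotone rule, the expected coalescence time is $O(\tau\log l)$. For a chain that is merely monotone, the best rule can need $\frac12N^{1/1000}$ steps while $\tau=O((\log N)^5)$, and some rule always needs only $O(N\tau\log N)$. We do not know whether the exponent $1/1000$ can be replaced by $1-o(1)$.

*Symmetry.* The chain $\mathbf Q$ has a monotone rule that coalesces in expected time $O(n^5\log n)$. Passing to the quotient by a single involution leaves Fill's algorithm efficient but destroys every fast rule. By Remark 4.1, the same example shows that a contracting path coupling does not guarantee a fast rule.

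*Required access.* Beyond forward transitions and pairwise couplings of the monotone chain, the Propp–Wilson algorithm uses a monotone rule and Fill's algorithm uses the time reversal. Either addition samples from $\mathbf P_0$ with $O(1)$ transitions. By Theorem 7.1, a sampler that has neither, and that is perfect for all monotone chains on $\mathscr L$, needs $\Omega(N)$ queries.
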